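\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Al}{\mathfrak{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\vp}{\varphi}
\newcommand{\ep}{\epsilon}

\title{A quantum law of the iterated logarithm and\\
the Kubo--Mori--Bogoljubov Fisher information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a law of the iterated logarithm, with matching upper and lower
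bounds, for faithful i.i.d.\ states of finite-dimensional quantum systems and
for translation-invariant finite-range Gibbs states satisfying a uniform
clustering condition. The upper limit is taken either almost uniformly, or with
the sample size selected by a measurement on a purifying system. In both senses
the constant is the Kubo--Mori--Bogoljubov (KMB) variance, that is, the static
susceptibility, rather than the variance of the central limit theorem.
For smooth, identifiable and nondegenerate families of these states we deduce
that the inverse KMB Fisher information matrix is the exact bound for
estimation under the same two criteria. In each fixed direction no estimator
beats it outside a Lebesgue null set, and a single estimator attains it at all
points and in all directions. For i.i.d.\ families we also prove a large
deviation version, in which the rare events are events of the purifying system.
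\end{abstract}

\section{Introduction}

A family of probability distributions has one Fisher information, whereas a
family $\{\rho_\theta\}$ of faithful density matrices has many. The symmetric
logarithmic derivative (SLD) Fisher information $J_\theta$ governs the mean
square error \cite{Hel}. The Kubo--Mori--Bogoljubov (KMB) Fisher information is
built from the canonical correlation of linear response theory:
\begin{equation}\label{kmb}
\langle a;b\rangle_\rho:=\int_0^1\Tr\rho^t a\rho^{1-t}b\,dt-\Tr\rho a\,\Tr\rho b,
\qquad
\tilde J_\theta:=\Big\langle\frac{d\log\rho_\theta}{d\theta};
\frac{d\log\rho_\theta}{d\theta}\Big\rangle_{\rho_\theta}\ \ge J_\theta .
\end{equation}
It is the Hessian of the relative entropy and makes the state space dually flat
\cite{AN}. It also satisfies a Cram\'er--Rao inequality \cite{PT}. However, the
quantity bounded there is $\langle T;T\rangle_\rho$, which in general is not
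the variance of the outcome of the observable $T$.

Following Nagaoka \cite{Nag}, Hayashi \cite{Hay} compared the two informations
by means of Bahadur's tail exponent. He showed that $J_\theta$ is the bound for
strongly consistent estimators, and he reached $\tilde J_\theta$ with
superefficient estimators tuned to one point. He concluded by asking how this
irregular role can be reconciled with the privileged place of $\tilde J_\theta$
in geometry. Behind this lies a basic question. Is there a criterion of
efficiency, reducing to a standard one in the classical case, for which
$\tilde J_\theta$ bounds all estimators and is attained at all points?

We show that the almost sure rate of convergence is such a criterion. The reason
is a limit theorem of independent interest. Let $S_n$ be the sum of $n$ copies
of a centered observable $X$ in the state $\rho^{\otimes\infty}$, where $\rho$
is a faithful density matrix on a finite-dimensional space. We prove that
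\begin{equation}\label{lil0}
\limsup_{n\to\infty}\frac{|S_n|}{\sqrt{2n\log\log n}}
=\sqrt{\langle X;X\rangle_\rho}
\end{equation}
in the almost uniform sense, the usual substitute for ``almost surely'' in
operator algebras \cite{Lance}. Unless $X$ commutes with $\rho$, the right-hand
side is strictly smaller than the standard deviation. The law extends to
uniformly clustering finite-range Gibbs states, with the susceptibility in place
of $\langle X;X\rangle_\rho$. The identity between fluctuation and static
response, which fails for quantum systems on the scale $\sqrt n$, thus holds
exactly on the scale $\sqrt{n\log\log n}$.

Noncommutative laws of the iterated logarithm were obtained by Konwerska
\cite{Kon}, Zeng \cite{Zeng}, and Panja, Ricard and Saha \cite{PRS}. They treat
general martingales and independent sequences, but they assume a tracial state,
where the two variances coincide, and they give upper bounds. The central limit
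theorem for spin systems has the ordinary variance \cite{GVV}. The closest
precursors of (\ref{lil0}) are the Varadhan-type theorem of Petz, Raggio and
Verbeure \cite{PRV} and the quantum Sanov theorem \cite{Sanov}, which express
deviations of order $n$ through the relative entropy. To our knowledge
(\ref{lil0}) is new even for a qubit.

Section \ref{s2} reviews the classical theory in a form that can be quantized,
and section \ref{s3} states the results. After the preparations of section
\ref{s4}, we prove the limit theorem in sections \ref{s5} and \ref{s6}.
Sections \ref{s7}--\ref{s9} treat estimation. The proofs of three lemmas are
placed in the appendixes.

\section{Review of the classical theory}\label{s2}

Throughout, $n\ge16$ and
\[
\ell_n:=\log\log n,\qquad \gamma_n:=\sqrt{2\ell_n/n}.
\]
Let $S_n$ be a sum of $n$ bounded centered i.i.d.\ random variables of variance
$\sigma^2$, and put $z_n:=S_n^2/(2n\ell_n)$. The law of the iterated logarithm
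\cite{HW} says that $\limsup z_n=\sigma^2$ almost surely. Applied to an
efficient estimator $T_n$ of a regular family, it gives
$\limsup(T_n-\theta)^2/\gamma_n^2=1/J_\theta$.

There are two ways to state this law without taking limits along sample paths.
By Egorov's theorem, $\sigma^2$ is the best asymptotic bound for $z_n$ that
holds uniformly on events of probability arbitrarily close to $1$.
Alternatively, $\sigma^2$ is the limit as $N\to\infty$ of
$\sup_{\tau\ge N}{\rm E}\,z_\tau$, where $\tau$ runs over all random indices.
In the second form, $1/J_\theta$ is the normalized mean square error when the
sample size is chosen by an opponent who is arbitrarily correlated with the
data.

Bahadur's theory \cite{Ba60} can be read in a similar way. It says that the
smallest error tolerance that can be met with failure probability $e^{-nr}$ is
about $\sqrt{2r/J_\theta}$ for small $r$. Instead of this quantile one may
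consider the mean square error conditioned on the worst event of probability
$e^{-nr}$.

\section{Outline of main results}\label{s3}

We treat i.i.d.\ states and Gibbs states together. Attach a copy of a fixed full
matrix algebra to each site of $\mathbb Z^\nu$. Let $\Al$ be the quasi-local
$C^*$-algebra, $\tr$ its tracial state, and $\Al(B)$ the subalgebra of a set
$B$. Distances are taken in the maximum norm, and
$\Lambda_r:=\{x:|x|\le r\}$. Fix a cube $Q$ centered at $0$, and let $\cO$ be
the real vector space of self-adjoint elements of $\Al(Q)$. For $X\in\cO$ we
write $X_x$ for its translate by $x$, and $S_A(X):=\sum_{x\in A}X_x$.

List the sites in order of nondecreasing $|x|$, and let $A_n$ consist of the
first $n$. The \emph{sample of size $n$} is $\Al_n:=\Al(A_n+Q)$, and
$S_n(X):=S_{A_n}(X)$.

Fix $\kappa>0$. A finite sum $H=\sum_x(h^x)_x$ with $h^x\in\cO$ and
$\|h^x\|\le\kappa$ is called an \emph{admissible Hamiltonian}. Its Gibbs state
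is $\rho_H(a):=\tr(e^{-H}a)/\tr e^{-H}$, and its canonical correlation is
denoted by $\langle a;b\rangle_H$.

\medskip\noindent{\bf [Assumption 1]}:
For every $p>0$ there is $C_p$ such that
\[
|\rho_H(ab)-\rho_H(a)\rho_H(b)|\le C_p\,|B|\,r^{-p}\,\|a\|\,\|b\|
\]
whenever $H$ is admissible, $B$ is a cube, $a\in\Al(B)$, and $b$ is a local
operator supported at distance $r\ge1$ from $B$.
\medskip

In the \emph{i.i.d.\ case} $Q=\{0\}$ this is trivially true for every $\kappa$.
For any $\nu$ and $Q$ it holds when $\kappa$ is small, i.e., at high
temperature, because correlations then decay exponentially with a prefactor
proportional to the boundary of $B$ \cite[Theorem 2]{KGKRE}. For $\nu=1$ it
holds for all $Q$ and $\kappa$ by the bound $Ce^{-c\sqrt r}$ of
\cite[Theorem 1]{KK}, applied to the chain folded at the center of $B$. Neither
result requires translation invariance.

For $h\in\cO$ with $\|h\|<\kappa$, put $H_L:=S_{\Lambda_L}(h)$. The Gibbs state
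of the infinite system and its susceptibility are
\[
\vp_h:=\lim_{L\to\infty}\rho_{H_L},\qquad
\chi_h(X,Y):=\sum_y\lim_{L\to\infty}\langle X;Y_y\rangle_{H_L}\qquad(X,Y\in\cO).
\]
These limits exist by Lemma \ref{loc}. In the i.i.d.\ case $h=-\log\rho$ gives
$\vp_h=\rho^{\otimes\infty}$ and $\chi_h(X,Y)=\langle X;Y\rangle_\rho$.

\begin{defi}
Let $\vp$ be a state on $\Al$, and let $z=(z_n)$ be a sequence of self-adjoint
elements of $\Al$.

\noindent{\bf [Almost uniform upper limit]}: If $z_n\ge0$, we put
\[
\cU_\vp(z):=\lim_{\delta\downarrow0}\ \inf_{P}\ \limsup_{n\to\infty}\|Pz_nP\|,
\]
where $P$ runs over the projections with $\vp(P)\ge1-\delta$ in the von Neumann
algebra $\pi_\vp(\Al)''$ of the GNS representation.

\noindent{\bf [Upper limit under selection]}: We put
\[
\cR_\vp(z):=\lim_{N\to\infty}\ \sup\ \sum_{n\ge N}\psi_n(z_n),
\]
where the supremum is over the finite families $(\psi_n)_{n\ge N}$ of positive
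functionals with $\sum_n\psi_n=\vp$.
\end{defi}

These quantize the two statements of section \ref{s2}. For self-adjoint $x_n$ we
have $\|Px_n^2P\|=\|x_nP\|^2$, so $\cU_\vp((x_n^2))^{1/2}$ is the least almost
uniform bound of $(x_n)$, as defined for traces in \cite{Zeng,PRS}. The
decompositions $\vp=\sum\psi_n$ are exactly those produced by measurements on a
purifying system. Hence $\cR_\vp$ describes an opponent who holds the
purification, measures it, and announces the sample size. The opponent does not
act on the sample.

\begin{thm}[Law of the iterated logarithm]\label{T1}
Let Assumption 1 hold. Let $\vp=\vp_h$ with $\|h\|<\kappa$, and let $X\in\cO$
satisfy $\vp(X)=0$. Then $S_n=S_n(X)$ satisfies
\[
\cU_\vp\Big(\frac{S_n^2}{2n\ell_n}\Big)=\cR_\vp\Big(\frac{S_n^2}{2n\ell_n}\Big)
=\chi_h(X,X),\qquad
\cR_\vp\Big(\frac{S_n}{\sqrt{2n\ell_n}}\Big)=\sqrt{\chi_h(X,X)} .
\]
\end{thm}

Next we consider a family $\vp_\theta:=\vp_{h_\theta}$. Its KMB Fisher
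information matrix per site is
$(\tilde J_\theta)_{ij}:=\chi_{h_\theta}(\partial_ih_\theta,\partial_jh_\theta)$.
For $h_\theta=-\log\rho_\theta$ this agrees with (\ref{kmb}).

\medskip\noindent{\bf [Assumption 2]}:
The set $\Theta\subset\real^d$ is compact. The map
$\theta\mapsto h_\theta\in\cO$ is $C^1$ on a neighborhood of $\Theta$, and
$\|h_\theta\|<\kappa$. For $\theta\in\Theta$ the matrices $\tilde J_\theta$ are
invertible, and the restrictions of the $\vp_\theta$ to $\Al(Q)$ are distinct.
\medskip

A \emph{sequence of estimators} $\vec M=\{M^n\}$ consists of positive operator
valued measures (POVMs) $M^n$ on $\real^d$, with values in $\Al_n$ and finite
second moments. For $v\in\real^d$ we put
\[
V_n(\theta,v):=\int\big(v\cdot(\hat\theta-\theta)\big)^2M^n(d\hat\theta).
\]
We write $\cU(\vec M,\theta,v)$ and $\cR(\vec M,\theta,v)$ for the two upper
limits of $V_n(\theta,v)/\gamma_n^2$ in the state $\vp_\theta$.

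\begin{thm}\label{T2}
Let Assumptions 1 and 2 hold.

{\rm (i)} For every sequence of estimators $\vec M$ and every $v\in\real^d$,
\[
\min\{\cU(\vec M,\theta,v),\ \cR(\vec M,\theta,v)\}\ \ge\ v^T\tilde J_\theta^{-1}v
\qquad\hbox{for Lebesgue almost all }\theta\in\Theta .
\]

{\rm (ii)} There is a sequence of estimators $\vec M_*$ such that
\[
\cU(\vec M_*,\theta,v)=\cR(\vec M_*,\theta,v)=v^T\tilde J_\theta^{-1}v
\qquad\hbox{for all }\theta\in\Theta\hbox{ and all }v\in\real^d .
\]
\end{thm}

Part (i) assumes neither unbiasedness nor consistency. Part (ii) shows that, in
contrast with the mean square error, noncommuting parameters cause no trade-off.

Finally we return to large deviations. In the i.i.d.\ case we define
\[
E_n(\vec M,\theta,v,r):=\sup\Big\{\frac{\psi(V_n(\theta,v))}{\psi(1)}\ \Big|\
0\le\psi\le\rho_\theta^{\otimes n},\ \psi(1)\ge e^{-nr}\Big\}.
\]
This is the mean square error conditioned on the worst event of the purifying
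system that has probability at least $e^{-nr}$.

\begin{thm}\label{T3}
Let $Q=\{0\}$ and let Assumption 2 hold. If $\vec M$ is weakly consistent,
i.e., $\hat\theta\to\theta$ in probability for every $\theta\in\Theta$, then
\begin{equation}\label{ld1}
\liminf_{r\downarrow0}\liminf_{n\to\infty}\frac{E_n(\vec M,\theta,v,r)}{2r}
\ge v^T\tilde J_\theta^{-1}v
\end{equation}
for every interior point $\theta$ and every $v$. The sequence $\vec M_*$ is
weakly consistent, and for all $\theta\in\Theta$ and all $v$ it satisfies
\begin{equation}\label{ld2}
\limsup_{r\downarrow0}\limsup_{n\to\infty}\frac{E_n(\vec M_*,\theta,v,r)}{2r}
\le v^T\tilde J_\theta^{-1}v .
\end{equation}
\end{thm}

\begin{ex}\label{ex1}{\bf [Spin 1/2]}:
Let $\rho=(1+r\sigma_z)/2$ with $0<r<1$, and let $X=\sigma_x$. The variance of
$X$ is $1$, while the constant in Theorem \ref{T1} is $r/\operatorname{artanh}r$.
For rotations of $\rho$ about the $y$-axis, the bound in Theorems \ref{T2} and
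\ref{T3} is $1/(r\operatorname{artanh}r)$, while $1/J_\theta=1/r^2$.
\end{ex}

\begin{ex}{\bf [Gibbs exponential family]}:
Let $h_\theta=h-\theta X$ and $\chi=\chi_{h_\theta}(X,X)>0$. In the expectation
parameter $\eta=\vp_\theta(X)$ the KMB Fisher information is $1/\chi$. By
Theorem \ref{T1}, measuring the sample mean $S_n(X)/n$ attains the bound at
every point. So the exponential families of the KMB geometry have the efficiency
property familiar from classical statistics.
\end{ex}

\begin{rem}
If we measure $\sigma_x$ on every site in Example \ref{ex1}, the outcomes obey
the classical law with constant $1$. This does not contradict Theorem \ref{T1}.
The projection $P$ need not commute with these measurements, and the opponent
does not see their outcomes.
\end{rem}

\section{Review of Gibbs states and of upper limits}\label{s4}

Assumption 1 is in force from now on. The letter $C$ denotes constants that may
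depend on the model and on fixed observables, but not on volumes or sample
sizes. We put $\alpha^H_t(a):=e^{itH}ae^{-itH}$. For local self-adjoint $a$ and
$W$ we have the standard relations
\begin{equation}\label{duh}
\frac{d}{ds}\rho_{H-sW}(a)=\langle W;a\rangle_{H-sW},\qquad
0\le\langle a;a\rangle_H\le\Var_{\rho_H}(a).
\end{equation}
We use the Lieb--Robinson bound in the following form \cite{NSY}. There is $c_0$
such that for all admissible $H$, all $X\in\cO$, and all $x,t,r$,
\begin{equation}\label{LR}
\|\alpha_t^H(X_x)-X_x(t,r)\|\le C\|X\|e^{c_0|t|-r},
\end{equation}
where $X_x(t,r)$ is the image of $\alpha_t^H(X_x)$ under the trace-preserving
conditional expectation onto $\Al(x+\Lambda_r)$. Consequently, if the terms of a
sequence of admissible Hamiltonians converge to $h$ at each site, their dynamics
converge pointwise in norm to the dynamics $\alpha_t$ of the infinite system.

\begin{lem}\label{loc}
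Let $H,H'$ be admissible, $X,Y\in\cO$, $\|h\|<\kappa$ and $p>0$, and let $a$ be
local and self-adjoint.
\begin{itemize}
\item[\rm(a)] $|\langle X_x;a\rangle_H|\le C_p\|X\|\|a\|(1+\dist(x,\supp a))^{-p}$.
\item[\rm(b)] $|\rho_H(a)-\rho_{H'}(a)|\le
C_p\|a\|\sum_x\|h^x-h'^x\|(1+\dist(x,\supp a))^{-p}$.
\item[\rm(c)] The limits $\vp_h$ and $\chi_h$ exist, $\vp_h$ is translation
invariant, $\chi_h$ is continuous in $h$, and
$\frac d{ds}\vp_{h-sY}(X)|_{s=0}=\chi_h(X,Y)$.
\item[\rm(d)] Let $B_j$ be finite sets with $|B_j\cap(B_j+y)|/|B_j|\to1$ for
every $y$. Let $H^{(j)}$ be admissible, with terms $h_j^x$, and suppose that
$\sup\{\|h_j^x-h\|:\dist(x,B_j)\le s_j\}\to0$ for some $s_j\to\infty$. Then
$\langle S_{B_j}(X);S_{B_j}(Y)\rangle_{H^{(j)}}/|B_j|\to\chi_h(X,Y)$.
\item[\rm(e)] The variance of $S_A(X)$ in $\rho_H$ or in $\vp_h$ is at most
$C\|X\|^2|A|$. For every $\delta>0$, the probability in $\vp_h$ that
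$|S_n(X)-n\vp_h(X)|>\delta n$ is $O(n^{-p})$.
\end{itemize}
\end{lem}

This is proven in Appendix \ref{aA}. To handle the two upper limits together, we
write $z\preceq c$ if
\[
\lim_{N\to\infty}\ \sup\ \sum_{n\ge N}\psi_n(z_n-c)=0,
\]
where the supremum is over the finite families of positive functionals with
$\sum_n\psi_n\le\vp$. Such relations can be added and multiplied by positive
constants, and they persist when the $z_n$ are decreased. For $z_n\ge0$, each of
the conditions $\sum_n\vp(z_n)<\infty$ and $\|z_n\|\to0$ implies $z\preceq0$.

\begin{lem}\label{abs}
Let $z_n\ge0$.

{\rm(i)} If $z\preceq c$, then $\cR_\vp(z)\le c$ and $\cU_\vp(z)\le c$.

{\rm(ii)} If $0\le z_n'\le z_n$ and $\sup_n\|z_n'\|<\infty$, then
$\cR_\vp(z')\le\min\{\cR_\vp(z),\cU_\vp(z)\}$.
\end{lem}

The proof is in Appendix \ref{aB}.

\section{The upper bound for fluctuations}\label{s5}

In this section and the next, $\vp=\vp_h$. Let $X\in\cO$ with $\vp(X)=0$, and
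put $\chi:=\chi_h(X,X)$.

The moment generating function $\Tr\rho e^{\lambda S}$ leads to the ordinary
variance, so we cannot use it. The free energy has the right second derivative,
but it directly controls only the mean of $S$. The next lemma passes from means
to second moments through an unsharp measurement of $S$. We write
$D(\omega\|\rho):=\Tr\omega(\log\omega-\log\rho)$.

\begin{lem}\label{ent}
On a finite-dimensional space, let $\rho=e^{-H}/\Tr e^{-H}$ and let $S$ be
self-adjoint. Suppose that $\sigma>0$, $0<\lambda_0\le\infty$, and
$\log\Tr e^{\log\rho+\lambda S}\le\sigma^2\lambda^2/2$ for all real
$|\lambda|\le\lambda_0$. Then for every state $\omega$ and every $w>0$,
\[
\omega\big(\min\{S^2,\sigma^4\lambda_0^2\}\big)^{1/2}\le
w+\sigma\Big[2D(\omega\|\rho)+\frac{\|[S,[S,H]]\|}{4w^2}
+\log\Big(1+\frac{\omega(S^2)}{w^2}\Big)\Big]^{1/2}.
\]
\end{lem}

\begin{proof}
For any state $\omega'$ and $|\lambda|\le\lambda_0$, the Gibbs variational
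principle gives $\lambda\omega'(S)\le D(\omega'\|\rho)+\sigma^2\lambda^2/2$.
Choosing $|\lambda|=\min\{|\omega'(S)|/\sigma^2,\lambda_0\}$ with the sign of
$\omega'(S)$, we obtain
\begin{equation}\label{tr1}
\min\{\omega'(S)^2,\sigma^4\lambda_0^2\}\le2\sigma^2D(\omega'\|\rho).
\end{equation}

Apply to $\omega$ the instrument with Kraus operators
$(2\pi w^2)^{-1/4}e^{-(\xi-S)^2/4w^2}$, $\xi\in\real$, and let $\omega_\xi$ be
the posterior state. The outcome is distributed as $\xi=s+w\mathsf g$, where $s$
has the spectral distribution of $S$ in $\omega$ and $\mathsf g$ is an
independent standard normal variable. Moreover
$\omega_\xi(S)={\rm E}[s\,|\,\xi]$. Hence
${\rm E}(s-\omega_\xi(S))^2\le{\rm E}(s-\xi)^2=w^2$. By the triangle inequality
and (\ref{tr1}), the left-hand side of the assertion is at most
$w+\sigma[2\,{\rm E}D(\omega_\xi\|\rho)]^{1/2}$.

The difference ${\rm E}D(\omega_\xi\|\rho)-D(\omega\|\rho)$ is the mean gain of
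energy plus the mean loss of entropy. The averaged posterior state equals
${\rm E}\,e^{itS}\omega e^{-itS}$, where $t$ is centered normal with variance
$1/4w^2$. By Taylor's formula the gain of energy is at most
$\|[S,[S,H]]\|/8w^2$.

To bound the loss of entropy, purify $\omega$ by a system $\mathsf R$. The joint
posterior states are pure, so the loss equals the mutual information
$I(\xi:\mathsf R)$. The joint state of $\xi$ and $\mathsf R$ can also be
produced by measuring $S$ sharply and adding noise. Therefore
$I(\xi:\mathsf R)\le I(\xi:s)\le\frac12\log(1+\omega(S^2)/w^2)$, by data
processing and the capacity of the Gaussian channel.
\end{proof}

A functional $\psi\le\rho$ of mass $q$ satisfies $D(\psi/q\|\rho)\le\log(1/q)$.
In Appendix \ref{aC} we combine this with Lemma \ref{ent} and pass to infinite
volume. The result is as follows.

\begin{lem}\label{cond}
Let $0\le\psi\le\vp$ and $q=\psi(1)>0$. For every finite set $A$,
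\begin{equation}\label{crude}
\psi\big(S_A(X)^2\big)\le C|A|\,q\,(1+\log(1/q)).
\end{equation}
For every $\ep>0$ there are $\delta>0$, $C_\ep$ and $n_\ep$ such that
\begin{equation}\label{sharp}
\psi\big(\min\{S_n^2,\delta^2n^2\}\big)\le
n\,q\,\big(2(\chi+\ep)\log(1/q)+C_\ep\big)\qquad(n\ge n_\ep).
\end{equation}
None of the constants depends on $\psi$.
\end{lem}

\begin{prop}\label{upper}
We have $(S_n^2/2n\ell_n)\preceq\chi$.
\end{prop}

\begin{proof}
We use dyadic chaining. Fix $0<\ep<1$ and an integer $j_0\ge1$. Let
$(\psi_n)_{n\ge N}$ be a finite family with $\sum\psi_n\le\vp$ and total mass
$q$. Below, $N$ is large and $o(1)$ refers to $N\to\infty$, uniformly in the
family. The expression $(\sum_n\psi_n(Z_n^*Z_n)/2n\ell_n)^{1/2}$ is a seminorm
of the sequence $(Z_n)$.

For $2^k\le n<2^{k+1}$ and $j\le k$, let $\pi_j(n)$ be $n$ rounded down to a
multiple of $2^{k-j}$. Then
\begin{equation}\label{chain}
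S_n=S_{\pi_{j_0}(n)}+\sum_{j_0<j\le k}\big(S_{\pi_j(n)}-S_{\pi_{j-1}(n)}\big).
\end{equation}
For fixed $j$, let $\psi^j_m$ be the sum of the $\psi_n$ with $\pi_j(n)=m$, and
let $q_m$ be its mass. The $k$-th dyadic block contains $2^j$ values of $m$. For
these we put $t_m:=2^{-j}k^{-1-\ep}$, so that $\sum_mt_m=o(1)$ uniformly in $j$.
Since $q_m\log(t_m/q_m)\le t_m$ and $\log k\le(1+\ep)\ell_m$, we have
\begin{equation}\label{qlog}
q_m\log(1/q_m)\le q_m\big(j+(1+\ep)^2\ell_m\big)+t_m .
\end{equation}
Note also that $n\ell_n\ge m\ell_m$ when $m=\pi_j(n)$.

For the first term of (\ref{chain}) we use (\ref{sharp}) and (\ref{qlog}). The
part of $S_m^2$ removed by the truncation has summable expectation in $\vp$ by
Lemma \ref{loc}(e). Hence
\[
\sum_m\frac{\psi_m^{j_0}(S_m^2)}{2m\ell_m}\le(\chi+\ep)(1+\ep)^2q+o(1).
\]
The $j$-th increment in (\ref{chain}) depends only on $m=\pi_j(n)$, and it has
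the form $S_A(X)$ with $|A|\le2^{-j}m$. By (\ref{crude}) and (\ref{qlog}), its
squared seminorm is at most $Cj2^{-j}$, with $C$ independent of $j$ and $\ep$.
The triangle inequality gives
\[
\Big(\sum_n\frac{\psi_n(S_n^2)}{2n\ell_n}\Big)^{1/2}\le
\big((\chi+\ep)(1+\ep)^2q+o(1)\big)^{1/2}+\sum_{j>j_0}(Cj2^{-j})^{1/2}.
\]
Since $q\le1$, the claim follows by letting $N\to\infty$, and then
$j_0\to\infty$ and $\ep\to0$.
\end{proof}

\section{Attainability of the upper bound}\label{s6}

We need a substitute for the second Borel--Cantelli lemma. We show that the
opponent can, with probability close to one, select a sample size at which the
sample looks like a sample from a perturbed Gibbs state. Put
\[
r_k:=k!,\qquad n_k:=|\Lambda_{r_k}|,\qquad\lambda_k:=\gamma_{n_k}.
\]
Then $A_{n_k}=\Lambda_{r_k}$ and $\ell_{n_k}\sim\log k$.

\begin{prop}\label{steer}
Let $Y^{(k)}\to Y$ in $\cO$ with $\chi_h(Y,Y)<1$, and put
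$\vp^{(k)}:=\vp_{h-\lambda_kY^{(k)}}$. For every bounded sequence of
self-adjoint $z_n\in\Al_n$,
\[
\cR_\vp(z)\ge\limsup_{K\to\infty}\frac1K\sum_{k=K}^{2K-1}\vp^{(k)}(z_{n_k}).
\]
\end{prop}

We show that a mixture of perturbed states is close to $\vp$ and then use
Uhlmann's argument \cite{Uhl}. This plan is that of the convex split lemma of
Anshu, Devabathini and Jain \cite{ADJ}. Their lemma needs a tensor product,
which we replace by quasi-local truncated likelihood ratios.

\begin{proof}
Let $K\le k<2K$ and $L\ge r_{2K}$. Below, $o(1)$ refers to $K\to\infty$,
uniformly in $k$ and $L$. Put
\[
B_k:=\Lambda_{r_k+\sqrt{r_k}}\setminus\Lambda_{3r_{k-1}},\quad
W_k:=\lambda_kS_{B_k}(Y^{(k)}),\quad
H:=H_L,\quad\rho:=\rho_H,\quad\sigma_k:=\rho_{H-W_k}.
\]
We regard $\rho$ and $\sigma_k$ as density matrices on $\Lambda_L+Q$. Since
$|B_k|\sim n_k$, relation (\ref{duh}) and Lemma \ref{loc}(d),(e) give
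\begin{equation}\label{DV}
\begin{split}
D(\sigma_k\|\rho)&=\int_0^1t\,\langle W_k;W_k\rangle_{H-tW_k}\,dt
=(\chi_h(Y,Y)+o(1))\log K,\\
\Var_{\sigma_k}(W_k)&\le C\log K .
\end{split}
\end{equation}

\emph{Step 1: truncation.}
Fix $s$ with $\chi_h(Y,Y)<s<1$, and a smooth function $g:\real\to[0,1]$ equal to
$1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Take spectral decompositions
$\sigma_k=\sum p_iP_i$ and $\rho=\sum q_jP'_j$. Under the Nussbaum--Szko\l a
probability weights $p_i\Tr P_iP'_j$ \cite{NS}, the variable
$\zeta_{ij}:=\log(p_i/q_j)$ has mean $D(\sigma_k\|\rho)$ and variance
$\Var_{\sigma_k}(W_k)$. Define
\[
b_k:=\sum_{i,j}\frac{p_i}{q_j}\,g_{ij}\,P_iP'_j,\qquad
g_{ij}:=g(\zeta_{ij}-s\log K).
\]
The operators $P_iP'_j$ are orthogonal in the Hilbert--Schmidt inner product,
and $\sigma_k-b_k\rho=\sigma_k^{1/2}\sum\sqrt{p_i}\,(1-g_{ij})P_iP'_j$. The
inequalities of Schwarz and Chebyshev and (\ref{DV}) give the first of the
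following bounds. The second follows from $g_{ij}p_i/q_j\le eK^s$.
\begin{equation}\label{bk}
\|\sigma_k-b_k\rho\|_1^2\le{\rm Prob}\{\zeta>s\log K\}=o(1),\qquad
\rho(b_k^*b_k)\le eK^s .
\end{equation}

\emph{Step 2: the $b_k$ are almost uncorrelated.}
The function $e^ug(u)$ is a Schwartz function, so it equals
$\int f(t)e^{itu}dt$ for a Schwartz function $f$. Thus
\[
b_k=K^s\int f(t)K^{-ist}\sigma_k^{it}\rho^{-it}\,dt,\qquad\|b_k\|\le CK^s .
\]
Up to a phase, $\sigma_k^{it}\rho^{-it}$ is the unitary
$u(t)=e^{-it(H-W_k)}e^{itH}$, which solves $u'=iu\,\alpha^H_{-t}(W_k)$ with
$u(0)=1$. Put $r:=r_K/10$. For large $K$ we have $r_{2K}\le r^3$, so
$|B_k|\le|\Lambda_{2r_k}|\le Cr^{3\nu}$.

In the equation for $u$, replace each term of $\alpha^H_{-t}(W_k)$ by its
approximation (\ref{LR}). The new solution is a unitary supported within
distance $r$ of $B_k$, and it differs from $u(t)$ by at most
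$\min\{2,\,C|t|\,|B_k|e^{c_0|t|-r}\}$. Splitting the integral at $|t|=r/2c_0$,
we see that $b_k$ is within $O(r^{-p})$, for every $p$, of an operator with this
support.

For $k<l$, the approximation of $b_k$ lies in $\Al(\Lambda_{2r_k})$, and that of
$b_l$ is supported at distance at least $r$ from this cube. Assumption 1 now
gives $\rho(b_k^*b_l)-\rho(b_k^*)\rho(b_l)=o(1)$.

\emph{Step 3: the mixture.}
Let $\bar b$ and $\bar\sigma$ be the averages over $K\le k<2K$, and let
$c:=\rho(\bar b)$. By (\ref{bk}) and Step 2,
\[
\|(\bar b-c)\rho\|_1^2\le\rho\big((\bar b-c)^*(\bar b-c)\big)\le eK^{s-1}+o(1)=o(1).
\]
Also $\|\bar\sigma-\bar b\rho\|_1=o(1)$, and taking the trace gives $c=1+o(1)$.
Hence $\|\bar\sigma-\rho\|_1=o(1)$.

\emph{Step 4: comparison with $\vp^{(k)}$.}
Extend the perturbation $W_k$ to the inner cube $\Lambda_{3r_{k-1}}$. By
(\ref{duh}), the Schwarz inequality for $\langle\cdot\,;\cdot\rangle$, and Lemma
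\ref{loc}(e), this changes $\sigma_k$ in norm by at most
$C\lambda_k|\Lambda_{3r_{k-1}}|^{1/2}=O(\sqrt{k^{-\nu}\log k})$. Next extend it
to the rest of $\Lambda_L$. The new sites are at distance at least $\sqrt{r_k}$
from $\Lambda_{r_k}$, so by Lemma \ref{loc}(b) with large $p$ the restriction to
$\Al_{n_k}$ changes in norm by $o(1)$.

Now let $L\to\infty$. By Lemma \ref{loc}(b) each $\sigma_k$ has a weak$^*$
limit, which we denote by the same letter. The norm is weak$^*$ lower
semicontinuous, so
\begin{equation}\label{two}
\|\bar\sigma-\vp\|=o(1),\qquad\|(\sigma_k-\vp^{(k)})|_{\Al_{n_k}}\|=o(1).
\end{equation}

\emph{Step 5: the selection.}
Take the standard form of the von Neumann algebra generated by the GNS
representation of $(\vp+\bar\sigma)/2$. It contains unit vectors $\xi$ and
$\xi'$ representing $\bar\sigma$ and $\vp$, with
$\|\xi-\xi'\|^2\le\|\bar\sigma-\vp\|$ \cite[Theorem 2.5.31]{BR}. Since
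$\sum_k\sigma_k/K=\bar\sigma$, there is a POVM $\{m_k\}$ in the commutant with
$\sigma_k(a)/K=\langle\xi,am_k\xi\rangle$. The positive functionals
$\psi_{n_k}(a):=\langle\xi',am_k\xi'\rangle$ sum to $\vp$. The operator
$\sum_kz_{n_k}m_k$ has norm at most $\sup_n\|z_n\|$. Therefore (\ref{two}) gives
\[
\sum_k\psi_{n_k}(z_{n_k})=\frac1K\sum_k\sigma_k(z_{n_k})+o(1)
=\frac1K\sum_k\vp^{(k)}(z_{n_k})+o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Put $x_n:=S_n/\sqrt{2n\ell_n}=S_n/(n\gamma_n)$. Proposition \ref{upper} and
Lemma \ref{abs}(i) give $\cU_\vp(x^2)\le\chi$ and $\cR_\vp(x^2)\le\chi$. The
Schwarz inequality then gives $|\cR_\vp(x)|\le\sqrt\chi$. So we may assume
$\chi>0$.

Apply Proposition \ref{steer} with $Y^{(k)}=tX$, where $0<t<\chi^{-1/2}$. By
Lemma \ref{loc}(c),(e), the mean of $x_{n_k}$ in $\vp^{(k)}$ tends to $t\chi$
and its variance tends to $0$. Hence $\cR_\vp(G(x))\ge G(t\chi)$ for every
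bounded continuous real function $G$. We can let $t\chi$ increase to
$\sqrt\chi$.

With $G(u)=\min\{u^2,\chi\}$, Lemma \ref{abs}(ii) gives the two lower bounds for
$x^2$. With $G(u)=\max\{-b,\min\{u,b\}\}\le u+u^2/b$ and $b>\sqrt\chi$, the
subadditivity of $\cR_\vp$ gives $\sqrt\chi\le\cR_\vp(x)+\chi/b$. Finally let
$b\to\infty$.
\end{proof}

\section{The bound for arbitrary estimators}\label{s7}

An estimate cannot be close to both $\theta+\lambda_ku$ and $\theta-\lambda_ku$.
We combine this with Proposition \ref{steer} by integrating over $\theta$, as in
Bahadur's proof of Le Cam's theorem on superefficiency \cite{Ba64}.

\begin{proof}[Proof of Theorem \ref{T2}(i)]
Fix $u\in\mathbb Q^d$ and put $c:=|v\cdot u|$. Define
\[
z'_n(\theta):=\int\min\Big\{\frac{(v\cdot(\hat\theta-\theta))^2}{\gamma_n^2},\,2c^2\Big\}
M^n(d\hat\theta),\qquad
f_k(\theta,\theta'):=\vp_{\theta'}(z'_{n_k}(\theta)).
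\]
The function $f_k$ is continuous and bounded by $2c^2$. Suppose that
$u^T\tilde J_\theta u<1$. Then Proposition \ref{steer} applies with $h=h_\theta$
and $Y^{(k)}=(h_\theta-h_{\theta\pm\lambda_ku})/\lambda_k$. Together with Lemma
\ref{abs}(ii), it gives for both signs
\begin{equation}\label{low}
\min\{\cU(\vec M,\theta,v),\cR(\vec M,\theta,v)\}\ge
\limsup_{K\to\infty}\frac1K\sum_{k=K}^{2K-1}f_k(\theta,\theta\pm\lambda_ku).
\end{equation}
Hence the left-hand side is at least
\[
G(\theta):=\limsup_{K\to\infty}\frac1K\sum_{k=K}^{2K-1}G_k(\theta),\qquad
G_k(\theta):=\frac{f_k(\theta,\theta+\lambda_ku)+f_k(\theta,\theta-\lambda_ku)}2 .
\]

For real $y$ we have $\min\{(y+c)^2,2c^2\}+\min\{(y-c)^2,2c^2\}\ge2c^2$. Thus
$f_k(\theta'-\lambda_ku,\theta')+f_k(\theta'+\lambda_ku,\theta')\ge2c^2$. For a
measurable set $\Theta'\subset\Theta$, a change of variables yields
\[
\int_{\Theta'}G_k\,d\theta\ \ge\
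c^2\,{\rm vol}\big((\Theta'+\lambda_ku)\cap(\Theta'-\lambda_ku)\big)
\ \longrightarrow\ c^2\,{\rm vol}(\Theta').
\]
The $G_k$ are uniformly bounded, so Fatou's lemma gives
$\int_{\Theta'}G\ge c^2\,{\rm vol}(\Theta')$. Since $\Theta'$ is arbitrary,
$G\ge(v\cdot u)^2$ almost everywhere. We discard the union of the exceptional
sets over $u\in\mathbb Q^d$, and conclude by
\begin{equation}\label{dual}
\sup\{(v\cdot u)^2\mid u\in\mathbb Q^d,\ u^T\tilde J_\theta u<1\}
=v^T\tilde J_\theta^{-1}v .
\end{equation}
\end{proof}

\section{Attainability of the bound at all points}\label{s8}

Let $X^1,\dots,X^m$ be a basis of $\cO$, and put
$\eta_j(\theta):=\vp_\theta(X^j)$. Write
$\partial_ih_\theta=\sum_j(B_\theta)_{ij}X^j$ and
$\Gamma_\theta:=-\tilde J_\theta^{-1}B_\theta$. By Lemma \ref{loc}(c), $\eta$ is
$C^1$ and $\partial_i\eta_j=-\chi_{h_\theta}(X^j,\partial_ih_\theta)$. Hence
$\Gamma_\theta$ is a left inverse of the Jacobian matrix of $\eta$.

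\medskip\noindent{\bf [Construction of $\vec M_*$]}:
Take $m$ pointers with canonical pairs $(\hat q_j,\hat p_j)$. Each is prepared
in the centered pure Gaussian state in which $\hat q_j$ has variance $n$ and
$\hat p_j$ has variance $1/4n$. Put
\[
U_0:=1,\qquad U_j:=e^{-i\hat p_jS_n(X^j)}U_{j-1}.
\]
Apply $U_m$, measure the $\hat q_j/n$, and call the result $\xi\in\real^m$. Let
$\check\theta$ be the lexicographically first minimizer of
$|\eta(\cdot)-\xi|$ on $\Theta$. The estimate is
\[
T(\xi):=\check\theta+\Gamma_{\check\theta}\big(\xi-\eta(\check\theta)\big).
\]

The pointers add noise of order $n^{-1/2}$. This matters for the mean square
error. However, the opponent cannot amplify this noise, and so it disappears on
the scale $\gamma_n$.

\begin{proof}[Proof of Theorem \ref{T2}(ii)]
Fix $\theta\in\Theta$ and let $\xi=\eta(\theta)+y$. Then
$|\eta(\check\theta)-\eta(\theta)|\le2|y|$. As $y\to0$, injectivity of $\eta$
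and compactness give $\check\theta\to\theta$, and the left inverse gives
$|\check\theta-\theta|=O(|y|)$. Therefore
\begin{equation}\label{lin}
T(\eta(\theta)+y)=\theta+\Gamma_\theta y+o(|y|).
\end{equation}
Moreover $|T(\xi)|\le C(1+|\xi|)$ for all $\xi$.

Put $w:=\Gamma_\theta^Tv$ and let $0<\ep<1$. Choose a smooth real function $F$
that vanishes near $0$ and satisfies $F(t)=t$ outside a sufficiently small
interval around $0$. Then for all $y\in\real^m$,
\begin{equation}\label{pt}
|v\cdot(T(\eta(\theta)+y)-\theta)|\le|w\cdot y|+\ep\sum_j|y_j|+C_\ep\sum_j|F(y_j)| .
\end{equation}
The function $F(t)-t$ is smooth and compactly supported. By Fourier inversion,
$\|F(a)-F(b)\|\le C_\ep\|a-b\|$ for self-adjoint matrices of any size.

Let $Z_j:=S_n(X^j)/n-\eta_j(\theta)$. The vector $y$ is the outcome of the
commuting observables
\[
\hat y_j:=U_m^*\hat q_jU_m/n-\eta_j(\theta)=\hat q_j/n+U_{j-1}^*Z_jU_{j-1}.
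\]
Thus $\hat y_j$ is a matrix-valued function of the commuting variables
$\hat p_1,\dots,\hat p_{j-1},\hat q_j$. Since
$\|[S_n(X^i),S_n(X^j)]\|\le Cn$, its value differs in norm from $Z_j$ by at most
$|\hat q_j|/n+C\sum_{i<j}|\hat p_i|$. The mean square of this bound in the
pointer state is $O(1/n)$. So the isometry $\iota$ that attaches the pointers
satisfies
\begin{equation}\label{noise}
\|(\hat y_j-Z_j)\iota\|\le Cn^{-1/2},\qquad
\|(F(\hat y_j)-F(Z_j))\iota\|\le C_\ep n^{-1/2}.
\end{equation}
For a unit vector $\Psi$ of the sample, (\ref{pt}) and (\ref{noise}) give
\[
\langle\Psi,V_n(\theta,v)\Psi\rangle^{1/2}\le\|(w\cdot Z)\Psi\|
+\ep\sum_j\|Z_j\Psi\|+C_\ep\sum_j\|F(Z_j)\Psi\|+C_\ep n^{-1/2}.
\]
Squaring, we obtain the operator inequality
\begin{equation}\label{op}
V_n(\theta,v)\le(1+\ep)(w\cdot Z)^2+C\ep\sum_jZ_j^2+C_\ep\sum_jF(Z_j)^2+\frac{C_\ep}n ,
\end{equation}
where $C$ does not depend on $\ep$.

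Divide (\ref{op}) by $\gamma_n^2$. The observable
$\sum_jw_jX^j=-\sum_i(\tilde J_\theta^{-1}v)_i\,\partial_ih_\theta$ has
susceptibility $v^T\tilde J_\theta^{-1}v$. By Proposition \ref{upper}, the first
term is $\preceq(1+\ep)v^T\tilde J_\theta^{-1}v$ and the second is
$\preceq C\ep$. The third has summable expectation by Lemma \ref{loc}(e), and
the fourth tends to $0$. Lemma \ref{abs}(i) and $\ep\to0$ show that both upper
limits are at most $v^T\tilde J_\theta^{-1}v$.

For the reverse inequality, consider the state $\vp_{\theta+\lambda_ku}$ and the
sample size $n_k$. By (\ref{noise}) and Lemma \ref{loc}(e), the outcome $\xi$
differs from $\eta(\theta+\lambda_ku)$ by $O(n_k^{-1/2})=o(\lambda_k)$ in root
mean square. By (\ref{lin}), $(\hat\theta-\theta)/\lambda_k\to u$ in
probability. Hence $f_k(\theta,\theta+\lambda_ku)\to(v\cdot u)^2$, and
(\ref{low}) and (\ref{dual}) complete the proof.
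\end{proof}

\section{The large deviation bound}\label{s9}

\begin{proof}[Proof of Theorem \ref{T3}]
Let $u^T\tilde J_\theta u<1$ and $\theta':=\theta+\sqrt{2r}\,u$. For small $r$
we have $\theta'\in\Theta$ and
$D(\rho_{\theta'}\|\rho_\theta)=r\,u^T\tilde J_\theta u+o(r)<r$. We use the
asymptotic equipartition property of the smooth max-relative entropy
\cite[Section 6.4]{Tom}: if $D(\sigma\|\rho)<r$, there are states
$\omega_n\le e^{nr}\rho^{\otimes n}$ with
$\|\omega_n-\sigma^{\otimes n}\|_1\to0$.

Take $\sigma=\rho_{\theta'}$, $\rho=\rho_\theta$ and $\psi=e^{-nr}\omega_n$. By
weak consistency, $\hat\theta\to\theta'$ in probability under $\omega_n$. Hence
$\liminf_nE_n\ge2r(v\cdot u)^2$, and (\ref{dual}) gives (\ref{ld1}).

Inequality (\ref{op}) and Lemma \ref{loc}(e) show that the mean square error of
$\vec M_*$ tends to $0$, so $\vec M_*$ is weakly consistent. Now let
$0\le\psi\le\rho_\theta^{\otimes n}$ have mass $q\ge e^{-nr}$. Tensoring with
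$\rho_\theta$ on the other sites, we may regard it as a functional below
$\vp_\theta$. We evaluate (\ref{op}) in $\psi/q$, using (\ref{sharp}) for the
first term and (\ref{crude}) for the second.

By Hoeffding's inequality, the operators $F(Z_j)^2$ and the part of
$(w\cdot Z)^2$ removed by the truncation have expectation $O(e^{-c_\ep n})$ in
$\rho_\theta^{\otimes n}$, for some $c_\ep>0$. If $r<c_\ep$, their expectations
in $\psi/q$ tend to $0$ uniformly in $\psi$. Therefore
\[
\limsup_{n\to\infty}E_n(\vec M_*,\theta,v,r)\le
2r\big[(1+\ep)(v^T\tilde J_\theta^{-1}v+\ep)+C\ep\big]\qquad(r<c_\ep),
\]
which implies (\ref{ld2}).
\end{proof}

\section*{Conclusions}

In classical statistics, a large error of an estimator is an event in the sample
space. In quantum statistics one must distinguish rare outcomes of the
measurement from rare preparations of the sample. The criterion of \cite{Hay}
concerns the former, and for strongly consistent estimators it leads to the SLD
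Fisher information. The criteria studied here concern the latter. Under
Assumptions 1 and 2 they lead to the KMB Fisher information, which is then
attained at all points by one estimator. This gives the KMB Cram\'er--Rao
inequality an operational meaning, and it makes the exponential families of the
KMB geometry statistically efficient.

We have not treated non-faithful states, unbounded observables, or Gibbs states
for which Assumption 1 fails. It would be interesting to know what replaces
Theorem \ref{T1} at a critical point, where the susceptibility diverges.

\appendix
\section{Proof of Lemma \ref{loc}}\label{aA}

The probability density $\mu(t):=\frac2\pi\log\coth\frac{\pi|t|}2$ decays
exponentially, and its Fourier transform is $\tanh(u/2)/(u/2)$. This is the
filter of quantum belief propagation \cite{Has}. In an eigenbasis of $H$ one
checks that, for self-adjoint $a$ and $b$,
\begin{equation}\label{filter}
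\langle b;a\rangle_H=\int\mu(t)\,{\rm Re}
\big[\rho_H(\alpha_t^H(b)a)-\rho_H(b)\rho_H(a)\big]\,dt .
\end{equation}

For (a), let $b=X_x$ and $r=\dist(x,\supp a)/2$. We may assume $r\ge1$. For
$|t|\le r/2c_0$ we use (\ref{LR}) and Assumption 1 with the cube $x+\Lambda_r$.
For larger $|t|$ we use the decay of $\mu$. Part (b) follows by integrating
(\ref{duh}) along the segment from $H$ to $H'$, which consists of admissible
Hamiltonians.

By (b), whenever the terms of admissible Hamiltonians $H^{(j)}$ converge to $h$
at each site, their Gibbs states converge weak$^*$ to one and the same state
$\vp_h$. In particular $\vp_h$ is translation invariant. The dynamics converge
as well. So by (\ref{filter}) the numbers $\langle X;Y_y\rangle_{H^{(j)}}$
converge to limits $c_h(y)$ that do not depend on the sequence. By (a) and
dominated convergence,
\begin{equation}\label{l1}
\sum_y\big|\langle X;Y_y\rangle_{H^{(j)}}-c_h(y)\big|\to0 .
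\end{equation}
This gives the existence of $\chi_h=\sum_yc_h(y)$ and, by a diagonal argument,
its continuity. Integrating (\ref{duh}) in finite volume and letting
$L\to\infty$ gives $\vp_{h-sY}(X)-\vp_h(X)=\int_0^s\chi_{h-tY}(X,Y)\,dt$ for
small $s$. This proves (c).

In the situation of (d), we can apply (\ref{l1}) to the translates of $H^{(j)}$
by $-x_j$, for any choice of $x_j\in B_j$. Hence
$\sum_y|\langle X_x;Y_{x+y}\rangle_{H^{(j)}}-c_h(y)|\to0$ uniformly in
$x\in B_j$. The quotient in (d) therefore equals
$\sum_yc_h(y)|B_j\cap(B_j-y)|/|B_j|+o(1)$, which tends to $\chi_h(X,Y)$.

The variance bound in (e) is immediate from Assumption 1, which passes to
$\vp_h$. For the tail bound, assume $\vp_h(X)=0$ and expand
$\vp_h(S_n(X)^{2l})$ as a sum over $2l$-tuples of sites. If one entry of a tuple
is farther than $n^{1/(2\nu)}$ from all the others, then by Assumption 1 the
term is smaller than any power of $n$. In every other tuple the entries form at
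most $l$ clusters. There are at most $n$ choices for the first entry of a
cluster and $O(n^{1/2})$ for each further entry, so there are $O(n^{3l/2})$ such
tuples. Markov's inequality bounds the tail probability by $O(n^{-l/2})$, and
$l$ is arbitrary.
\qed

\section{Proof of Lemma \ref{abs}}\label{aB}

In (i), the bound for $\cR_\vp$ is clear. For $\cU_\vp$ we use two standard
devices from noncommutative maximal inequalities, duality and a weak limit of
projections (see \cite{Junge,Yea}).

On finite tuples $(w_i)$ of self-adjoint elements of $\Al$, consider the
sublinear functional $\Phi(w):=\inf\{\vp(y)\mid y\ge w_i\hbox{ for all }i\}$. By
the Hahn--Banach theorem, there is a linear functional $\sum_i\psi_i(w_i)$ below
$\Phi$ that equals $\Phi$ at a prescribed tuple. Testing on negative tuples
shows $\psi_i\ge0$, and testing on constant tuples shows $\sum_i\psi_i=\vp$.

Let $0<\delta<1$, and apply this to the tuple $(0,z_N-c,\dots,z_{N'}-c)$. Since
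$z\preceq c$, we can fix $N$ so that for every $N'>N$ there is $y\ge0$ with
$\vp(y)\le\delta^3$ and $y\ge z_n-c$ for $N\le n\le N'$. The spectral projection
$P_{N'}$ of $y$ for $[0,\delta]$ satisfies $\vp(1-P_{N'})\le\delta^2$, and
$\|z_n^{1/2}P_{N'}\|^2\le c+\delta$ for these $n$.

Let $b$ be a weak cluster point of the $P_{N'}$ as $N'\to\infty$. Then
$0\le b\le1$, $\vp(1-b)\le\delta^2$, and $\|z_n^{1/2}b\|^2\le c+\delta$ for all
$n\ge N$. The spectral projection $P$ of $b$ for $[1-\delta,1]$ satisfies
$\vp(1-P)\le\delta$ and $\|Pz_nP\|\le(c+\delta)/(1-\delta)^2$ for all $n\ge N$.
This proves (i).

In (ii), the inequality $\cR_\vp(z')\le\cR_\vp(z)$ is clear. Let
$\vp(1-P)\le\delta$ and $\sum\psi_n=\vp$. Each $\psi_n$ extends to a normal
functional on $\pi_\vp(\Al)''$. The Schwarz inequality gives
\[
\sum_n|\psi_n(z_n')-\psi_n(Pz_n'P)|\le
2\sum_n\|z_n'\|\sqrt{\psi_n(1-P)\psi_n(1)}\le2\sqrt\delta\,\sup_n\|z_n'\| .
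\]
Hence $\cR_\vp(z')\le\limsup_n\|Pz_nP\|+2\sqrt\delta\sup_n\|z_n'\|$. Take the
infimum over $P$ and let $\delta\to0$.
\qed

\section{Proof of Lemma \ref{cond}}\label{aC}

We first work in finite volume. Let $\rho=\rho_{H_L}$ with
$\Lambda_L\supset A$, and let $S:=S_A(X)-\rho(S_A(X))$. The function
$\Xi(\lambda):=\log\Tr e^{\log\rho+\lambda S}$ satisfies $\Xi(0)=\Xi'(0)=0$ and
$\Xi''(\lambda)=\langle S;S\rangle_{H_L-\lambda S}$. For
$|\lambda|\,\|X\|\le\kappa-\|h\|$, Lemma \ref{loc}(a) gives
$\Xi''(\lambda)\le C|A|$. For the remaining $\lambda$ we have
$\Xi(\lambda)\le|\lambda|\,\|S\|\le C|A|\lambda^2$. Moreover
$\|[S,[S,H_L]]\|\le C|A|$, because all terms have finite range.

Apply Lemma \ref{ent} with $\lambda_0=\infty$, $\sigma^2=C|A|$ and $w^2=|A|$.
With $y:=\omega(S^2)/|A|$ and $D:=D(\omega\|\rho)$, it gives
$y\le C(1+D+\log(1+y))$. Hence
\begin{equation}\label{f1}
\omega(S^2)\le C|A|(1+D).
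\end{equation}

Now let $A=A_n$. By Lemma \ref{loc}(d), there are $\lambda_0>0$ and $n_\ep$ such
that $\Xi''(\lambda)\le(\chi+\ep/2)n$ for $|\lambda|\le\lambda_0$, whenever
$n\ge n_\ep$ and $L\ge2n$. Apply Lemma \ref{ent} with
$\sigma^2=(\chi+\ep/2)n$ and $w^2=n$, and use (\ref{f1}) inside the logarithm.
With $\delta:=(\chi+\ep/2)\lambda_0$ we obtain
\begin{equation}\label{f2}
\begin{split}
\frac1n\,\omega\big(\min\{S^2,\delta^2n^2\}\big)
&\le\Big(1+\sqrt{(\chi+\ep/2)\big(2D+C+\log(1+D)\big)}\Big)^2\\
&\le2(\chi+\ep)D+C_\ep .
\end{split}
\end{equation}

Let $a\ne0$ be local with $0\le a\le1$, and take
$\omega=\rho^{1/2}a\rho^{1/2}/\rho(a)$ for large $L$. Then
$\omega\le\rho/\rho(a)$, so $D\le\log(1/\rho(a))$ by the operator monotonicity
of the logarithm. The Fourier transform of $1/\cosh\pi t$ is $1/\cosh(u/2)$.
Therefore, for self-adjoint $Z$,
\[
\Tr\rho^{1/2}a\rho^{1/2}Z={\rm Re}\int\rho\big(a\,\alpha_t^{H_L}(Z)\big)\frac{dt}{\cosh\pi t}.
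\]
Let $L\to\infty$ and note that $\rho(S_A(X))\to0$. Then (\ref{f1}) and
(\ref{f2}) become (\ref{crude}) and (\ref{sharp}) for the functional
\[
\psi_a(Z):={\rm Re}\,\vp(aZ^\sharp),\qquad
Z^\sharp:=\int\alpha_t(Z)\frac{dt}{\cosh\pi t}\in\Al,
\]
whose mass is $q=\vp(a)$. Both sides of these inequalities are weakly continuous
in $a$. By Kaplansky's density theorem they hold for all $0\le a\le1$ in
$\pi_\vp(\Al)''$.

It remains to see that every $0\le\psi\le\vp$ is of the form $\psi_a$. As a
limit of Gibbs states, $\vp$ is a KMS state for $\alpha$. So its GNS vector
$\Omega$ is separating, and $\alpha_{-t}$ is its modular group
\cite[Section 5.3]{BR}. Let $\Delta$ and $\mathsf J$ be the modular operator and
the modular conjugation. The functional $\psi$ is given by a positive
contraction in the commutant, which we write as $\mathsf Ja\mathsf J$. Then for
self-adjoint $Z$,
\[
\psi(Z)=\langle Z\Omega,\mathsf Ja\Omega\rangle
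=\langle Z\Omega,\Delta^{1/2}a\Omega\rangle
=\tfrac12\langle Z^\sharp\Omega,a\Omega\rangle
+\tfrac12\langle\Delta^{1/2}Z^\sharp\Omega,\Delta^{1/2}a\Omega\rangle
=\psi_a(Z),
\]
because $Z^\sharp\Omega=2\Delta^{1/2}(1+\Delta)^{-1}Z\Omega$.
\qed

\end{document}
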